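\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\scrC}{\mathscr{C}}
\newcommand{\scrM}{\mathscr{M}}
\newcommand{\tQ}{\widetilde{Q}}

\begin{document}

\title{Optimal recovery and smallest confidence sets for two communities
of unknown sizes, at every signal strength}
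\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider the stochastic block model with two communities of unknown sizes and edge probabilities $c/n$ (within) and $d/n$ (between communities). For all $c,d>0$ with $c\neq d$ and all proportions, we determine (1) the smallest attainable fraction of mis-assigned vertices and (2) the exponential size of the smallest confidence sets for the community assignment. Ignorance of the sizes increases neither. For unequal proportions the first is approached by a local algorithm in linear time. The second is attained by a credible set that has guaranteed coverage at every graph size, and it is largest when the communities are equally large. These results rest on a uniqueness theorem: the belief propagation recursion of the model has at most one non-trivial fixed point, for every signal strength, every proportion and arbitrary side information. Uniqueness was known for equal proportions and for weak signals, and had been expected to fail in general. The proof turns the recursion into an equation for Hellinger transforms and controls that equation by a contour integral.
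\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unequal communities in graphs of bounded degree}
\label{sec:intro}

In the stochastic block model \citep{Holland83} one observes a random graph whose edge probabilities are determined by a hidden partition of the vertices. If expected degrees stay bounded, a positive fraction of the vertices is isolated and the partition cannot be estimated consistently. Two quantitative questions take the place of consistency: how many vertices must an estimator mis-assign, and how many partitions must a confidence set contain?

We answer both questions in the model of \citet{KvW21}, which has two communities of arbitrary, unknown sizes and edge probabilities $c/n$ within and $d/n$ between communities. Subsection~\ref{sub:known} reviews earlier work and subsection~\ref{sub:results} lists the results.

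\subsection{The Kesten-Stigum phase}
\label{sub:known}

For equal proportions the picture is detailed. Estimators can do better than a random guess if and only if,
\begin{equation}
\label{eq:KS}
  \kappa:=\frac{(c-d)^2}{2(c+d)}>1,
\end{equation}
as predicted in \citep{Decelle11} and proved in \citep{Massoulie14,MNS15,MNS18}. \citet{MNS16} reduced the calculation of the optimal error to uniqueness of the non-trivial fixed point of a distributional recursion, called \emph{belief propagation}, and proved uniqueness for large $\kappa$. \citet{ACGP21} widened the range and related uniqueness to the entropy of the posterior. \citet{YP24} proved uniqueness for all $\kappa$, by a comparison of channels that are symmetric under exchange of the two labels. A fast and robust algorithm with near-optimal error is given in \citep{Hopkins26}.

Unequal proportions destroy this symmetry, and much less is known. \citet{KvW21} show that the posterior for the uniform prior mis-assigns at most a fraction $\delta<1/2$ of the vertices, whatever the sizes, if,
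\begin{equation}
\label{eq:KvW}
  (\sqrt c-\sqrt d)^2>4(1-\log\delta).
\end{equation}
They obtain confidence sets by enlarging credible sets with Hamming balls of radius about $\delta n$. They attribute the factor four in (\ref{eq:KvW}) to the unknown sizes, and ask whether their conditions are necessary, since otherwise the confidence sets are too large.

The obstacle to a sharp answer is again uniqueness. Local algorithms are described by the least informative fixed point, and lower bounds for the error by the most informative one; see \citep{MX16}, where the recursion is analysed for diverging degrees. Non-rigorous cavity calculations indicate that two unequal groups show no phase transition \citep{ZMN16}. On the other hand, several fixed points do occur in closely related models, with different densities inside the two communities \citep{CLM18} or with more communities \citep{GP23}. For the present model, with side information of Poisson type, \citet[proposition~1.3]{DM24b} prove uniqueness when the signal is weak. They state that they do not expect it to hold for all parameter values.

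\subsection{Optimal error rates and smallest confidence sets}
\label{sub:results}

The main result is theorem~\ref{thm:unique}:
\begin{itemize}
\item[(i.)] for all $c,d$, all proportions and arbitrary side information on the individual vertices, belief propagation has at most one non-trivial fixed point.
\end{itemize}
Write the community sizes as $n(1\pm\mu)/2$. The fixed point defines an error rate $R(\mu)$ and an entropy $H(\mu)$ (definition~\ref{def:RH}). In section~\ref{sec:recovery} we show that:
\begin{itemize}
\item[(ii.)] no estimator mis-assigns a fraction smaller than $R(\mu)$, even if the sizes are known (theorem~\ref{thm:lower});
\item[(iii.)] for $\mu>0$, a linear-time local algorithm that does not know the sizes comes arbitrarily close to $R(\mu)$ (theorem~\ref{thm:upper});
\item[(iv.)] the minimax error over all sizes converges to $\max_\mu R(\mu)$, which lies below $1/2$ exactly when (\ref{eq:KS}) holds (corollary~\ref{cor:minimax}).
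\end{itemize}
Section~\ref{sec:uq} concerns confidence sets:
\begin{itemize}
\item[(v.)] a highest-posterior credible set, without enlargement, has the desired coverage for every $n$ and contains at most $e^{nH(\mu)+o(n)}$ assignments; no confidence set has a smaller exponent, even if the sizes are known (theorem~\ref{thm:size});
\item[(vi.)] $H(\mu)\leq\sqrt{1-\mu^2}\,H(0)$, so the planted bi-section is the unique least favourable case (theorem~\ref{thm:leastfav}).
\end{itemize}
The new arguments are those for (i.) and (vi.). The passage from trees to graphs adapts methods of \citep{MNS16,MX16,ACGP21} to fixed community assignments. In (iv.), and only there, we use the algorithm of \citet{Hopkins26} for nearly equal sizes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The two-community model and its local limit}
\label{sec:model}

Fix known constants $c,d>0$ with $c\neq d$, and put,
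\[
  a=\frac{c+d}2,\qquad \lambda=\frac{c-d}{c+d},
\]
so that $0<|\lambda|<1$ and $\kappa=a\lambda^2$. Given labels $\sigma\in\{-1,1\}^n$ (with $n>\max\{c,d\}$), the graph $X^n$ contains each edge $\{i,j\}$ independently with probability $a(1+\lambda\sigma_i\sigma_j)/n$. Its law $P_\theta$ depends only on the \emph{community assignment} $\theta=\{\sigma,-\sigma\}$. The set of all assignments is $\Theta_n$. The \emph{imbalance} of $\theta$ is $\mu_\theta=|n^{-1}\sum_i\sigma_i|$, and assignments of equal imbalance form a \emph{size class}. There are at most $n$ size classes, and vertex permutations act transitively on each. The number of vertices mis-assigned by $\theta'=\{\sigma',-\sigma'\}$ is,
\[
  k(\theta,\theta')=\tfrac12\Bigl(n-\Bigl|\sum_i\sigma_i\sigma_i'\Bigr|\Bigr).
\]

Let $\scrM$ be the compact space of probability measures on $[-1,1]$. We think of $\nu\in\scrM$ as the law of the posterior mean of one label, and write $m_\ell(\nu)=\int x^\ell d\nu$. The \emph{convex order} $\nu\preceq\nu'$ means that $\int\phi\,d\nu\leq\int\phi\,d\nu'$ for all continuous convex $\phi$. Among laws with mean $\mu$, the least is $\delta_\mu$ and the greatest is the law $\tau_\mu$ supported on $\{-1,1\}$.

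\begin{definition}
\label{def:T}
Let $\zeta,\nu\in\scrM$. Draw $x_0\sim\zeta$, then a label $\sigma_0\in\{-1,1\}$ with mean $x_0$, and then a Poisson process $\{x_1,\ldots,x_j\}$ with intensity $a(1+\lambda\sigma_0x)\,\nu(dx)$. Define $T_\zeta\nu$ as the law of $x_*=\EE[\sigma_0\,|\,x_0,\{x_1,\ldots,x_j\}]$. We call $T_\zeta$ the \emph{belief propagation operator} with \emph{side information} $\zeta$.
\end{definition}

With respect to $\sum_j(a^j/j!)\,\zeta\otimes\nu^{\otimes j}$, the joint density of the observations and $\sigma_0=\pm1$ is,
\begin{equation}
\label{eq:density}
  p_\pm=\tfrac12(1\pm x_0)\,e^{-a(1\pm\lambda m_1(\nu))}\prod_{l=1}^j(1\pm\lambda x_l).
\end{equation}
Hence $x_*=(p_+-p_-)/(p_++p_-)$, or equivalently,
\begin{equation}
\label{eq:BP}
  \artanh x_*=\artanh x_0-a\lambda m_1(\nu)+\sum_{l=1}^j\artanh(\lambda x_l).
\end{equation}
Note that $T_\zeta\nu$ has the same mean as $\zeta$ and that $T_\zeta\delta_0=\zeta$. The following facts are standard.

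\begin{lemma}
\label{lem:monotone}
The map $(\zeta,\nu)\mapsto T_\zeta\nu$ is continuous, and $\nu\preceq\nu'$ implies $T_\zeta\nu\preceq T_\zeta\nu'$. If $\zeta$ has mean $\mu$, then as $r\to\infty$, $T_\zeta^r\delta_\mu$ increases to the least fixed point of $T_\zeta$ and $T_\zeta^r\tau_\mu$ decreases to the greatest.
\end{lemma}
\begin{proof}
Continuity follows from (\ref{eq:density}) and dominated convergence. If $\nu\preceq\nu'$, there is a pair $(x,x')$ with these marginals and $\EE[x'|x]=x$ \citep{Strassen65}. Replace each point of the Poisson process for $\nu'$ by an independent draw from the law of $x$ given $x'$. Under either value of $\sigma_0$, this produces the Poisson process for $\nu$. Jensen's inequality gives $T_\zeta\nu\preceq T_\zeta\nu'$. The two sequences of iterates are therefore monotone and enclose every fixed point. They converge because $\scrM$ is compact and convex functions determine a law, and their limits are fixed points by continuity.
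\end{proof}

Two choices of $\zeta$ are used in the applications. The operator $T_\mu:=T_{\delta_\mu}$ corresponds to observation of the graph alone. The choice $\zeta=(1-\eps)\delta_\mu+\eps\tau_\mu$ gives,
\[
  T_{\mu,\eps}\nu:=(1-\eps)T_\mu\nu+\eps\tau_\mu,
\]
and corresponds to revealing each label independently with probability $\eps$. Let $h(x)$ denote the entropy of a label with mean $x$.

\begin{definition}
\label{def:RH}
For $\mu,\eps\in[0,1]$, let $\nu_{\mu,\eps}$ be the greatest fixed point of $T_{\mu,\eps}$ and write $\nu_\mu=\nu_{\mu,0}$. With $\Psi(\mu,\eps)=\int h\,d(T_\mu\nu_{\mu,\eps})$, define,
\[
  R(\mu)=\frac12\int(1-|x|)\,\nu_\mu(dx),\qquad
  H(\mu)=\int_0^1\Psi(\mu,\eps)\,d\eps.
\]
\end{definition}
By lemma~\ref{lem:monotone}, $\nu_{\mu,\eps}$ increases with $\eps$ in the convex order, so $\Psi$ decreases with $\eps$. We have $R(1)=H(1)=0$. By (\ref{eq:BP}), both $R(\mu)$ and $H(\mu)$ are positive for $\mu<1$.

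The connection with the graph runs through a labelled Galton-Watson tree. Its root label has mean $\mu$, and a vertex with label $\sigma_0$ has independent Poisson numbers of children with labels $\sigma_1=\pm1$, with means $\frac a2(1+\lambda\sigma_0\sigma_1)(1+\mu\sigma_1)$. We use \emph{local convergence} in the following form \citep[chapter~3]{Hofstad24}. Suppose that $n^{-1}\sum_i\sigma_i\to\mu$, and fix $r$ and a finite rooted labelled tree. Then the fraction of vertices whose labelled ball of radius $r$ is isomorphic to that tree converges in probability, and the limit is the probability of that tree for the first $r$ generations of the Galton-Watson tree.

Suppose that the observations in the subtree of a child give a posterior mean $x$, which has law $\nu$ when the child's label has prior mean $\mu$. By Poisson marking, the values $x$ of the children of a vertex with label $\sigma_0$ form a Poisson process with intensity,
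\[
  \sum_{\sigma_1=\pm1}a(1+\lambda\sigma_0\sigma_1)\,\tfrac12(1+\sigma_1x)\,\nu(dx)
  =a(1+\lambda\sigma_0x)\,\nu(dx).
\]
By induction, the posterior mean of the root label given the shape of the first $r$ generations has law $T_\mu^r\delta_\mu$. If the labels of generation $r$ are also given, the law is $T_\mu^r\tau_\mu$. If labels in generations $1,\ldots,r-1$ are revealed with probability $\eps$, these laws become $T_\mu T_{\mu,\eps}^{r-1}\delta_\mu$ and $T_\mu T_{\mu,\eps}^{r-1}\tau_\mu$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uniqueness of the fixed point}
\label{sec:unique}

The operator $T_\zeta$ first multiplies posterior means by $\lambda$ and then combines independent observations. We work in a Hilbert space where the first step is a self-adjoint operator and the second is pointwise exponentiation. Unequal sizes and asymmetric side information show up there as complex phases, and the key estimate holds whatever these phases are.

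\subsection{Hellinger transforms}

For $s\in\mathbb C$ and $|x|<1$, define,
\[
  e_s(x)=(1+x)^s(1-x)^{1-s},\qquad
  \psi_s(x)=1+(2s-1)x-e_s(x)=\sum_{\ell\geq2}G_\ell(s)\,x^\ell .
\]
Unless stated otherwise, $s$ lies on the \emph{central line} $s=\frac12+\ii t$, $t\in\mathbb R$. There, with $x=\tanh y$ and primes denoting derivatives in $x$,
\begin{equation}
\label{eq:online}
  e_s(x)=e^{2\ii ty}\sech y,\qquad
  \psi_s''(x)=(1+4t^2)\,e^{2\ii ty}\cosh^3y,
\end{equation}
and we put $e_s(\pm1)=0$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the complex space $L^2(w)$, where,
\[
  w(dt)=\frac{dt}{(1+4t^2)\cosh\pi t}=\frac{dt}{4s(1-s)\sin\pi s}.
\]
Up to normalization, the functions $G_\ell/(1+4t^2)$ are Meixner-Pollaczek polynomials, so the next lemma is classical. Related Fourier methods are used for symmetric channels in coding theory \citep{RU08}.

\begin{lemma}
\label{lem:basis}
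The $G_\ell$, $\ell\geq2$, form an orthogonal basis of $L^2(w)$, with $\|G_\ell\|^2=1/(\ell(\ell-1))$ and $\overline{G_\ell}=(-1)^\ell G_\ell$. Moreover, $\int e_s(x)\,dw=h(x)$ for $|x|\leq1$.
\end{lemma}
\begin{proof}
Apply $1-\partial_y^2$ to the identity $\int e^{2\ii ty}\sech(\pi t)\,dt=\sech y$, to find,
\begin{equation}
\label{eq:sech3}
  \int(1+4t^2)^2e^{2\ii ty}\,dw=2\sech^3y .
\end{equation}
With (\ref{eq:online}), this gives,
\[
  \langle\psi''(x),\psi''(z)\rangle=2(1-xz)^{-3}=\sum_{\ell\geq2}\ell(\ell-1)(xz)^{\ell-2}.
\]
Differentiation at $x=z=0$ yields the orthogonality relations. By (\ref{eq:online}), $G_\ell/(1+4t^2)$ is a polynomial in $t$ of degree at most $\ell-2$. Being independent, these span all polynomials. Polynomials are dense in $L^2((1+4t^2)^2w)$ because the weight decays exponentially, so the $G_\ell$ form a basis. The formula for $\overline{G_\ell}$ follows from $\overline{\psi_s(x)}=\psi_s(-x)$.

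The series for $\psi_s(x)$ converges in $L^2(w)$, uniformly in $|x|\leq1$. Hence $1=\frac12(\psi_s(1)+\psi_s(-1))=\sum_{\ell\text{ even}}G_\ell$. It follows that $\int dw=\log2$ and,
\[
  \int\psi_s(x)\,dw=\sum_{\ell\text{ even}}\frac{x^\ell}{\ell(\ell-1)}=\log2-h(x),
\]
which proves the last assertion.
\end{proof}

Let $N$ be the self-adjoint operator with $NG_\ell=\ell G_\ell$, and put $K=a|\lambda|^N$. Then $K$ is positive and injective, and $\|K\|=\kappa$. For $\nu\in\scrM$, define,
\[
  E_\nu=\int e_s\,d\nu,\qquad
  F_\nu=\int\psi_s\,d\nu=\sum_{\ell\geq2}m_\ell(\nu)G_\ell,\qquad
  u_\nu=a\lambda^NF_\nu,\qquad v_\nu=\re u_\nu .
\]
The function $E_\nu=1+2\ii t\,m_1(\nu)-F_\nu$ is, up to normalization, the Hellinger transform of a binary experiment \citep{LeCam86}. Since $u_\nu=a\int\psi_s(\lambda x)\,\nu(dx)$, we have,
\begin{equation}
\label{eq:v}
  v_\nu(t)=a\int\Bigl(1-\frac{\cos(2ty)}{\cosh y}\Bigr)\nu(dx),
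  \qquad\text{where }y=\artanh(\lambda x).
\end{equation}
From $0\leq1-\cos(2ty)\leq4t^2(\cosh y-1)$ it follows that,
\begin{equation}
\label{eq:vbounds}
  0\leq v_\nu(0)\leq v_\nu(t)\leq(1+4t^2)\,v_\nu(0).
\end{equation}
Furthermore, $v_\nu(0)>0$ unless $\nu=\delta_0$.

In the notation of (\ref{eq:density}), $(p_++p_-)\,e_s(x_*)=2p_+^sp_-^{1-s}$. We integrate this product and sum over $j$, and obtain the recursion in the form,
\begin{equation}
\label{eq:recursion}
  E_{T_\zeta\nu}=E_\zeta\,e^{-u_\nu},\qquad |E_\zeta|\leq1 .
\end{equation}

The convex order is represented by a cone. Let $\scrC\subset L^2(w)$ consist of the functions,
\begin{equation}
\label{eq:cone}
  f=(1+4t^2)\int e^{2\ii ty}\,V(dy),
\end{equation}
where $V$ is a finite positive measure on $\mathbb R$. Let $\scrC_0$ be the subset for which $V$ has compact support.

\begin{lemma}
\label{lem:cone}
The linear span of $\scrC$ is dense in $L^2(w)$, and:
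\begin{itemize}
\item[(1.)] if $\nu\preceq\nu'$, then $F_{\nu'}-F_\nu\in\scrC$;
\item[(2.)] $K^{1/2}\scrC\subset\scrC_0$, and $e^{-v_\nu}\scrC\subset\scrC$ for every $\nu\in\scrM$;
\item[(3.)] $\int4t^2|f|^2dw\leq3\|f\|^2$ for every $f\in\scrC$.
\end{itemize}
\end{lemma}
\begin{proof}
The cone contains $\psi''(x)$ for all $|x|<1$. A vector orthogonal to these is orthogonal to every $G_\ell$, which proves density.

For (1.), the means of $\nu$ and $\nu'$ agree, so,
\[
  W(x):=\int(z-x)_+\,(\nu'-\nu)(dz)=\int(x-z)_+\,(\nu'-\nu)(dz),
\]
and $0\leq W(x)\leq1-|x|$. Taylor's formula gives $F_{\nu'}-F_\nu=\int_{-1}^1\psi''(x)W(x)\,dx$. By (\ref{eq:online}) this has the form (\ref{eq:cone}), with total mass $\int(1-x^2)^{-3/2}W(x)\,dx<\infty$.

For (2.), write (\ref{eq:cone}) as $f=\int\psi''(\tanh y)\sech^3y\,V(dy)$. For $0<\rho<1$ we have $\rho^N\psi''(x)=\rho^2\psi''(\rho x)$, so $\rho^Nf\in\scrC_0$. By (\ref{eq:v}), $a-v_\nu$ is the Fourier transform of a finite positive measure. Expanding the exponential shows the same for $e^{-v_\nu}$, so multiplication by $e^{-v_\nu}$ convolves $V$ with a finite positive measure.

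For (3.), equation (\ref{eq:sech3}) gives $\|f\|^2=2\iint\sech^3(y-y')\,V(dy)V(dy')$. Inserting the factor $4t^2$ replaces $\sech^3$ by,
\[
  -(\sech^3)''=12\sech^5-9\sech^3\leq3\sech^3. \qedhere
\]
\end{proof}

\subsection{A ground-state inequality}

If $N$ were minus the generator of a reversible Markov process in the variable $t$, every positive function $A$ would give a lower bound $N\geq NA/A$ in the sense of quadratic forms. This is the ground-state representation used to prove Hardy inequalities (see, for example, \citealp{FS08}). Here $N$ acts by shifts in the imaginary $t$-direction. We show that the bound still holds, because the relevant functions $A$ have no zeros inside a strip.

\begin{lemma}
\label{lem:groundstate}
Let $\nu\in\scrM$, $\nu\neq\delta_0$, and let $f\in\scrC_0$ with $\|f\|=1$. Then,
\begin{equation}
\label{eq:logGS}
  \log a+\langle f,Nf\rangle\log|\lambda|
  \leq\int|f|^2\log\frac{v_\nu}{\re F_\nu}\,dw .
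\end{equation}
\end{lemma}
\begin{proof}
In this proof, functions are regarded as functions of $s\in\mathbb C$. Direct differentiation gives $x\partial_xe_s=\frac12(e_s-se_{s-1}-(1-s)e_{s+1})$. The function $1+(2s-1)x$ satisfies the same identity, and hence so does $\psi_s$. Comparing coefficients, we see that,
\begin{equation}
\label{eq:difference}
  Nf(s)=\tfrac12\bigl(f(s)-sf(s-1)-(1-s)f(s+1)\bigr),
\end{equation}
for $f=G_\ell$. The formula extends to series $\sum f_\ell G_\ell$ with geometrically decreasing coefficients, since these converge both in $L^2(w)$ and at every $s$. This covers all functions used below. In particular it covers our $f$, which equals $4s(1-s)\int e^{(2s-1)y}V(dy)$.

For $0<\rho<1$, define,
\[
  A_\rho(s)=\frac12\int\bigl(\psi_s(\rho x)+\psi_s(-\rho x)\bigr)\nu(dx)
  =1-\frac12\int\bigl(e_s(\rho x)+e_s(-\rho x)\bigr)\nu(dx).
\]
Both $f$ and $A_\rho$ are entire, vanish at $0$ and $1$, and grow at most polynomially in vertical strips. We have $NA_\rho=\rho\,\partial_\rho A_\rho$ and $A_\rho(1-\bar s)=\overline{A_\rho(s)}$. On the central line, $A_\rho\geq A_\rho(\frac12)>0$. In the strip $0\leq\re s\leq1$, the inequality of arithmetic and geometric means gives $|e_s(x)|\leq1+(2\re s-1)x$, so that $\re A_\rho\geq0$ there.

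Fix $\eta>0$ and put $A(s)=A_\rho(s)+\eta s(1-s)$. In the closed strip,
\[
  \re A(s)\geq\eta\bigl((\re s)(1-\re s)+(\im s)^2\bigr).
\]
So the only zeros of $A$ in the closed strip are $0$ and $1$, and they are simple. Therefore $g=f/A$ is holomorphic in a neighbourhood of the closed strip and grows at most polynomially in it. The same holds for $g^*(s)=\overline{g(1-\bar s)}$, which equals $\bar g$ on the central line. Define,
\[
  \Omega(s)=\frac{A(s+1)f(s)-A(s)f(s+1)}{s\sin\pi s}.
\]
The numerator vanishes to second order at $s=0$. Hence $\Omega$ is holomorphic for $|\re s|<1$, where it decays exponentially as $|\im s|\to\infty$. By (\ref{eq:difference}),
\[
  \int\Bigl(\bar f\,Nf-|f|^2\frac{NA}{A}\Bigr)dw
  =\int g^*\,(A\,Nf-f\,NA)\,dw
  =\frac18\int g^*(s)\bigl(\Omega(s)-\Omega(s-1)\bigr)dt .
\]
Move the line of integration to $\re s=0$ in the first term and to $\re s=1$ in the second. No singularity is met, and the right-hand side becomes,
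\[
  \frac18\int\bigl(g^*(\ii t)-g^*(1+\ii t)\bigr)\Omega(\ii t)\,dt .
\]
Now $g^*(\ii t)=\overline{g(1+\ii t)}$, $g^*(1+\ii t)=\overline{g(\ii t)}$, $A(1+\ii t)=\overline{A(\ii t)}$ and $\ii t\sin(\pi\ii t)=-t\sinh\pi t$. We arrive at,
\begin{equation}
\label{eq:GS}
  \langle f,Nf\rangle-\int|f|^2\frac{NA}{A}\,dw
  =\frac18\int\frac{|A(\ii t)|^2\,|g(\ii t)-g(1+\ii t)|^2}{t\sinh\pi t}\,dt\;\geq\;0 .
\end{equation}

Let $\eta\downarrow0$. On the central line, $A\geq A_\rho(\frac12)$ and $NA$ is polynomially bounded, uniformly in $\eta\leq1$. Dominated convergence gives,
\[
  \langle f,Nf\rangle\geq\int|f|^2\,\rho\,\partial_\rho\log A_\rho\,dw .
\]
Integrate against $d\rho/\rho$ from $|\lambda|$ to $\rho_1<1$ and let $\rho_1\uparrow1$. On the central line, $A_{\rho_1}\to\re F_\nu$ and $0<A_{|\lambda|}(\frac12)\leq A_{\rho_1}\leq2$. Therefore,
\[
  \langle f,Nf\rangle\log\frac1{|\lambda|}\geq\int|f|^2\log\frac{\re F_\nu}{A_{|\lambda|}}\,dw .
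\]
Since $v_\nu=aA_{|\lambda|}$ on the central line, this is (\ref{eq:logGS}).
\end{proof}

\subsection{Stability and uniqueness}

Define $L(z)=\log\bigl(z/(1-e^{-z})\bigr)$ for $z>0$, and $L(0)=0$.

\begin{proposition}
\label{prop:stable}
Let $\zeta\in\scrM$ and let $\nu\neq\delta_0$ be a fixed point of $T_\zeta$. Put $S_\nu=K^{1/2}e^{-v_\nu}K^{1/2}$, where $e^{-v_\nu}$ acts by multiplication. Then,
\begin{itemize}
\item[(1.)] $\langle g,S_\nu g\rangle<\|g\|^2$ for all $g\in\scrC\setminus\{0\}$;
\item[(2.)] $\|S_\nu\|\leq1$;
\item[(3.)] $v_\nu(0)\geq\frac12\log\kappa$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $v=v_\nu$ and $v_0=v(0)$. Let $g\in\scrC\setminus\{0\}$, scaled so that $f=K^{1/2}g\in\scrC_0$ has norm one. Let $\EE_f$ denote expectation under the probability measure $|f|^2dw$.

By (\ref{eq:recursion}), the fixed point satisfies,
\[
  \re F_\nu=1-\re\bigl(E_\zeta e^{-u_\nu}\bigr)\geq1-e^{-v}.
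\]
This is the only use of the fixed-point equation in this proof. Lemma~\ref{lem:groundstate} now gives,
\begin{equation}
\label{eq:logK}
  \log a+\langle f,Nf\rangle\log|\lambda|\leq\EE_fL(v).
\end{equation}
Jensen's inequality for the spectral measure of $N$ in the unit vector $f$ yields,
\[
  \|g\|^2=\|K^{-1/2}f\|^2\geq\exp\bigl(-\log a-\langle f,Nf\rangle\log|\lambda|\bigr)
  \geq\exp\bigl(-\EE_fL(v)\bigr).
\]
On the other hand, $\langle g,S_\nu g\rangle=\EE_fe^{-v}$.

Put $z=v-v_0$. By (\ref{eq:vbounds}) and lemma~\ref{lem:cone}(3.), $z\geq0$ and $\EE_fz\leq3v_0$. Since $v_0>0$, lemma~\ref{lem:scalar} gives,
\[
  L(v)<\tfrac12v_0+L(z)\leq\tfrac12v_0+1-e^{-z}+\tfrac16z .
\]
With $\log x\leq x-1$, we conclude that,
\[
  \log\frac{\langle g,S_\nu g\rangle}{\|g\|^2}
  \leq-v_0+\bigl(\EE_fe^{-z}-1\bigr)+\EE_fL(v)
  <-\tfrac12v_0+\tfrac16\EE_fz\leq0 .
\]
This proves (1.).

The operator $S_\nu$ is bounded and positive, and it preserves $\scrC$ by lemma~\ref{lem:cone}(2.). Let $\omega$ be its spectral measure in a vector $g\in\scrC$. Applying (1.) to $S_\nu^jg$ gives $\int\xi^{2j}(\xi-1)\,\omega(d\xi)\leq0$ for all $j$, so $\omega((1,\infty))=0$. The spectral projection of $S_\nu$ on $(1,\infty)$ thus vanishes on $\scrC$, and by density it is zero. This proves (2.).

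For (3.), take $f=G_2/\|G_2\|\in\scrC_0$ in (\ref{eq:logK}). Then $\log\kappa\leq\EE_fL(v)\leq\frac12\EE_fv\leq2v_0$.
\end{proof}

\begin{theorem}
\label{thm:unique}
Let $a>0$, $0<|\lambda|<1$ and $\zeta\in\scrM$. Then $T_\zeta$ has at most one fixed point other than $\delta_0$. If $\zeta\neq\delta_0$, it has exactly one fixed point, and $T_\zeta^r\nu$ converges to that fixed point for every $\nu\in\scrM$.
\end{theorem}
\begin{proof}
Let $\nu\neq\delta_0$ be a fixed point and let $\nu'$ be the greatest fixed point. Then $\nu\preceq\nu'$, so $\nu'\neq\delta_0$ and $\Delta=F_{\nu'}-F_\nu$ lies in $\scrC$. The means agree, so (\ref{eq:recursion}) gives,
\[
  \Delta=E_\nu-E_{\nu'}=E_\zeta\bigl(e^{-u_\nu}-e^{-u_{\nu'}}\bigr).
\]
The coefficients of $\Delta$ in the basis $(G_\ell)$ are real. Hence $u_{\nu'}-u_\nu=a\lambda^N\Delta$ equals $K\Delta$ if $\lambda>0$, and equals $\overline{K\Delta}$ if $\lambda<0$. In both cases we have the pointwise bound,
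\[
  |\Delta|\leq|K\Delta|\int_0^1e^{-(1-\xi)v_\nu-\xi v_{\nu'}}d\xi
  \leq\tfrac12\bigl(e^{-v_\nu}+e^{-v_{\nu'}}\bigr)|K\Delta| .
\]
For $g=K^{1/2}\Delta\in\scrC$, it follows that,
\[
  \|g\|^2\leq\int|\Delta|\,|K\Delta|\,dw
  \leq\tfrac12\langle g,S_\nu g\rangle+\tfrac12\langle g,S_{\nu'}g\rangle .
\]
By proposition~\ref{prop:stable}(1.), $g=0$. So $\nu$ and $\nu'$ have the same moments, and $\nu=\nu'$.

If $\zeta\neq\delta_0$, then $\delta_0$ is not a fixed point, because $T_\zeta\delta_0=\zeta$. For any $\nu$ we have $\delta_\mu\preceq T_\zeta\nu\preceq\tau_\mu$, where $\mu$ is the mean of $\zeta$. Convergence then follows from lemma~\ref{lem:monotone}.
\end{proof}

\begin{corollary}
\label{cor:continuity}
The map $(\mu,\eps)\mapsto\nu_{\mu,\eps}$ is continuous on $[0,1]^2$, and so $R$, $\Psi$ and $H$ are continuous. If $\kappa\leq1$, then $\nu_0=\delta_0$ and $R(0)=1/2$. If $\kappa>1$, then for all $\mu\in[0,1]$,
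\begin{equation}
\label{eq:Rbound}
  R(\mu)\leq\frac12\sqrt{\frac{1-\mu^2}{\kappa}} .
\end{equation}
\end{corollary}
\begin{proof}
Limits of fixed points are fixed points, so continuity holds wherever the fixed point is unique. This leaves only $(\mu,\eps)=(0,0)$.

The law $\nu_0=\lim_rT_0^r\tau_0$ is symmetric, so $F=F_{\nu_0}$ is real and $u_{\nu_0}=KF$. If $\nu_0\neq\delta_0$, then $0<F=1-e^{-KF}<KF$ pointwise. Hence $\|F\|^2<\langle F,KF\rangle\leq\kappa\|F\|^2$. So for $\kappa\leq1$, $\delta_0$ is the only fixed point of $T_0$.

Let $\kappa>1$. By proposition~\ref{prop:stable}(3.), any limit point $\nu$ of $\nu_{\mu,\eps}$ as $(0,0)\neq(\mu,\eps)\to(0,0)$ has $v_\nu(0)\geq\frac12\log\kappa>0$. So $\nu\neq\delta_0$, and $\nu=\nu_0$ by theorem~\ref{thm:unique}. Finally, (\ref{eq:recursion}) at $t=0$ gives,
\[
  2R(\mu)\leq\int\sqrt{1-x^2}\,d\nu_\mu=\sqrt{1-\mu^2}\,e^{-v_{\nu_\mu}(0)},
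\]
and proposition~\ref{prop:stable}(3.) yields (\ref{eq:Rbound}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal recovery of community assignments}
\label{sec:recovery}

Let $\mu_n\to\mu$ be a sequence of imbalances of assignments in $\Theta_n$. We use two joint laws for $(\sigma,X^n)$. Under $\tQ_n$, the labels are independent with mean $\mu_n$. Under $Q_n$, they are uniformly distributed subject to $\sum_i\sigma_i=n\mu_n$, so that $\theta$ is uniform on its size class. The law $Q_n$ is $\tQ_n$ conditioned on the event that a binomial variable equals its mean. Stirling's formula therefore gives, for an absolute constant $C$,
\begin{equation}
\label{eq:domination}
  Q_n\leq C\sqrt n\,\tQ_n .
\end{equation}
An event that is invariant under vertex permutations has the same probability under $Q_n$ as under $P_\theta$, for every $\theta$ in the size class.

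\subsection{A lower bound for the error rate}

\begin{theorem}
\label{thm:lower}
Let $\mu_n\to\mu$ and $\delta>0$. Every sequence of estimators $\hat\theta_n$, possibly randomized and depending on $\mu_n$, satisfies,
\[
  Q_n\bigl(k(\hat\theta_n,\theta)\leq(R(\mu)-\delta)n\bigr)\to0 .
\]
\end{theorem}
\begin{proof}
We may assume that $\mu<1$ and, by conditioning, that the estimator is not randomized. Let $\hat\sigma$ represent $\hat\theta_n$. Fix integers $r$ and $M$, and call a vertex \emph{good} if its ball of radius $2r$ is a tree with at most $M$ vertices. Let $U_i$ be the set of vertices at distance less than $r$ from $i$. Let $z_i$ be the $\tQ_n$-conditional mean of $\sigma_i$, given $X^n$ and all labels outside $U_i$.

Suppose that $i$ and $j$ are good and at distance greater than $2r$. By lemma~\ref{lem:local}, changing the labels in $U_i$ changes $\sigma_j-z_j$ by $O(1/n)$. Also, $\sigma_i-z_i$ has mean zero given $X^n$ and the labels outside $U_i$. So given $X^n$, the product $(\sigma_i-z_i)(\sigma_j-z_j)$ has mean $O(1/n)$. There are at most $Mn$ other pairs of good vertices, and therefore,
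\[
  \tQ_n\Bigl(\sum_{i\text{ good}}\hat\sigma_i(\sigma_i-z_i)\Bigr)^2=O(n).
\]
By (\ref{eq:domination}), the second moment under $Q_n$ is $O(n^{3/2})$. Hence, under $Q_n$,
\[
  \frac1n\Bigl|\sum_i\hat\sigma_i\sigma_i\Bigr|
  \leq\frac1n\sum_{i\text{ good}}|z_i|+\frac1n\bigl|\{i:i\text{ is not good}\}\bigr|+o_P(1).
\]
By lemma~\ref{lem:local} and local convergence, the first term is at most $\int|x|\,d(T_\mu^r\tau_\mu)+o_P(1)$. The second converges in probability to a constant that vanishes as $M\to\infty$. As $r\to\infty$, the integral decreases to $1-2R(\mu)$. Choosing first $r$ and then $M$ large proves the assertion.
\end{proof}

\subsection{Recovery without knowledge of the sizes}

Let $|X^n|$ be the number of edges. The expectation of $2|X^n|/n$ is $a(1+\lambda\mu_\theta^2)-c/n$. Define $\hat\mu\geq0$ by letting $\hat\mu^2$ be the point of $[0,1]$ nearest to $(2|X^n|/n-a)/(a\lambda)$. By Bernstein's inequality, for every $\delta>0$ there is a $\beta>0$ such that for large $n$,
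\begin{equation}
\label{eq:muhat}
  \max_{\theta\in\Theta_n}P_\theta\bigl(|\hat\mu-\mu_\theta|>\delta\bigr)\leq e^{-\beta n}.
\end{equation}

\begin{definition}
\label{def:estimator}
Let $r\geq1$. Start with $x_{i\to j}=\hat\mu$ on all directed edges of $X^n$, and apply $r-1$ rounds of the simultaneous update,
\[
  x_{i\to j}\leftarrow\tanh\Bigl(\artanh\hat\mu-a\lambda\hat\mu
  +\sum_{l\sim i,\,l\neq j}\artanh(\lambda x_{l\to i})\Bigr).
\]
Then compute $x_i$ by the same formula, with the sum taken over all neighbours $l$ of $i$. The estimator $\hat\theta^{(r)}$ gives vertex $i$ the label $1$ if $x_i\geq0$, and $-1$ otherwise.
\end{definition}
The calculation takes $O(r(n+|X^n|))$ operations.

\begin{theorem}
\label{thm:upper}
For every $\delta>0$ there is an $r$, depending only on $c$, $d$ and $\delta$, such that,
\[
  \max_{\theta:\,\mu_\theta\geq\delta}
  P_\theta\bigl(k(\hat\theta^{(r)},\theta)>(R(\mu_\theta)+\delta)n\bigr)\to0 .
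\]
\end{theorem}
\begin{proof}
The continuous functions $R_r(\mu)=\frac12\int(1-|x|)\,d(T_\mu^r\delta_\mu)$ decrease with $r$. By theorem~\ref{thm:unique}, their limit on $[\delta,1]$ is $R$, which is continuous. Dini's theorem provides an $r$ with $R_r\leq R+\delta/2$ on $[\delta,1]$.

By compactness it suffices to consider label vectors whose means converge to some $\mu\in[\delta,1]$. If the ball of radius $r$ around $i$ is an unlabelled rooted tree $\mathsf t$, then $x_i=x(\mathsf t,\hat\mu)$ for a function $x(\mathsf t,\cdot)$ that is continuous on $[0,1]$. By (\ref{eq:BP}), $x(\mathsf t,\mu)$ is the posterior mean of the root label in the Galton-Watson tree, given the shape $\mathsf t$. Let $q(\mathsf t)$ be the probability of that shape.

By local convergence, the labels of the vertices with ball $\mathsf t$ add up to $n\,q(\mathsf t)x(\mathsf t,\mu)+o_P(n)$. These vertices all receive the same estimated label. If $x(\mathsf t,\mu)\neq0$, then by (\ref{eq:muhat}) that label is the sign of $x(\mathsf t,\mu)$ with high probability. So whether or not $x(\mathsf t,\mu)$ vanishes, these vertices contribute $q(\mathsf t)|x(\mathsf t,\mu)|+o_P(1)$ to $n^{-1}\sum_i\hat\sigma_i\sigma_i$. Finitely many shapes account for all but an arbitrarily small fraction of the vertices. Hence $n^{-1}\sum_i\hat\sigma_i\sigma_i\to1-2R_r(\mu)$ in probability, which proves the assertion.
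\end{proof}

For nearly equal sizes we use \citep[theorem~1.1]{Hopkins26}, together with the value of the optimal overlap found in \citep{MNS16,YP24}. In our notation the statement is as follows. Let the labels be independent and uniform, and let $\kappa>1$ and $\delta>0$. Then there are an $\eta>0$ and a nearly-linear-time estimator whose expected error fraction is at most $R(0)+\delta+o(1)$, even if an adversary alters $\eta n$ edges of the graph.

\begin{corollary}
\label{cor:minimax}
For every $\delta>0$ there is a randomized estimator, computable in nearly linear time, such that,
\[
  \limsup_{n\to\infty}\,\max_{\theta\in\Theta_n}
  \Bigl(\frac1nP_\theta\,k(\hat\theta_n,\theta)-R(\mu_\theta)\Bigr)\leq\delta .
\]
The minimax risk $\inf_{\hat\theta_n}\max_\theta n^{-1}P_\theta\,k(\hat\theta_n,\theta)$ converges to $\max_\mu R(\mu)$. This limit is smaller than $1/2$ if and only if $\kappa>1$.
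\end{corollary}
\begin{proof}
We first find a $\delta'\in(0,\delta)$ and an estimator with risk at most $R(0)+2\delta+o(1)$, uniformly over $\mu_\theta\leq2\delta'$. If $\kappa\leq1$, a random guess will do. If $\kappa>1$, permute the vertices at random and apply the estimator just quoted, so that the risk depends only on $\mu_\theta$. To bound this risk, start from independent uniform labels and change as few as possible, chosen at random, to reach the mean $\mu_\theta$. The resulting assignment is uniform on its size class, and at most $\delta'n+o_P(n)$ labels are changed. Generate the graphs for both label vectors from the same uniform variables. With high probability they differ in at most $2|c-d|\delta'n$ edges, which is below $\eta n$ for small $\delta'$. This gives the claimed bound.

Decrease $\delta'$ until $R\geq R(0)-\delta$ on $[0,2\delta']$. Use the above estimator if $\hat\mu\leq\delta'$, and otherwise use the estimator of theorem~\ref{thm:upper} with parameter $\delta'/2$. By (\ref{eq:muhat}), the choice is asymptotically certain unless $\delta'/2\leq\mu_\theta\leq2\delta'$. In that range, the two risks add up to at most $2R(\mu_\theta)+4\delta+o(1)$. By theorem~\ref{thm:lower} and symmetry, the smaller of the two error fractions is at least $R(\mu_\theta)-o_P(1)$. So the larger has expectation at most $R(\mu_\theta)+4\delta+o(1)$. Since $\delta$ is arbitrary, the first assertion follows. The others follow from theorem~\ref{thm:lower} and corollary~\ref{cor:continuity}.
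\end{proof}

\begin{example}
\label{ex:numbers}
Condition (\ref{eq:KvW}) gives no conclusion unless $(\sqrt c-\sqrt d)^2>4(1+\log2)\approx6.8$. For $c=9$ and $d=1$ the left-hand side equals $4$, while $\kappa=3.2$. The bound (\ref{eq:Rbound}) already shows that an error fraction below $0.28$ is attainable for all community sizes.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uncertainty quantification}
\label{sec:uq}

\subsection{Credible sets of minimal size}

The size of a confidence set is governed by the posterior probability of the true assignment. Define $I_n=-\log\tQ_n(\sigma\,|\,X^n)$. The first part of the next proof is the interpolation argument of \citet{ACGP21}.

\begin{proposition}
\label{prop:aep}
Let $\mu_n\to\mu<1$. Then $n^{-1}\tQ_nI_n\to H(\mu)$. Moreover, for every $\delta>0$ there is a $\beta>0$ such that for large $n$,
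\[
  Q_n\bigl(|I_n-nH(\mu)|>\delta n\bigr)\leq e^{-\beta n}.
\]
\end{proposition}
\begin{proof}
Under $\tQ_n$, reveal label $i$ with probability $\eps_i$, independently. Let $Y$ be the revealed information, and $Y_{-i}$ the part that concerns vertices other than $i$. By the chain rule, the conditional entropy $\Ent(\sigma|X^n,Y)$ has partial derivative $-\Ent(\sigma_i|X^n,Y_{-i})$ in $\eps_i$. Setting all $\eps_i$ equal to $\eps$ and using symmetry, we find,
\[
  \tQ_nI_n=\Ent(\sigma|X^n)=n\int_0^1\Ent(\sigma_1|X^n,Y_{-1})\,d\eps .
\]
Fix $r$ and let $U_1$ be the set of vertices at distance less than $r$ from vertex $1$. The integrand increases if we retain only the shape of the ball of radius $r$ and the revealed labels in $U_1\setminus\{1\}$. It decreases if we add all labels outside $U_1$. By local convergence and lemma~\ref{lem:local}, these two bounds converge to,
\[
  \int h\,d\bigl(T_\mu T_{\mu,\eps}^{r-1}\delta_\mu\bigr)
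  \qquad\text{and}\qquad
  \int h\,d\bigl(T_\mu T_{\mu,\eps}^{r-1}\tau_\mu\bigr).
\]
For $\eps>0$, theorem~\ref{thm:unique} shows that both tend to $\Psi(\mu,\eps)$ as $r\to\infty$. Dominated convergence proves the first assertion.

By (\ref{eq:ising}), $I_n$ changes by $O(1)$ if one edge is added or removed. It changes by $O(1+\deg i)$ if label $i$ is changed. For fixed $\sigma$, expose the $\binom n2$ edge indicators one at a time. The Doob martingale of $I_n$ has bounded increments, each with conditional variance $O(1/n)$. By Bernstein's inequality for martingales \citep{Freedman75}, $I_n$ deviates from $\EE[I_n|\sigma]$ by more than $\delta n/2$ with exponentially small probability.

The mean $\EE[I_n|\sigma]$ depends only on $\sum_i\sigma_i$. It changes by $O(1)$ when one label is changed, as is seen by resampling the edges at that vertex. Hence $Q_nI_n-\tQ_nI_n=O(\sqrt n)$, and the second assertion follows.
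\end{proof}

Let the prior $\Pi$ give equal mass to all size classes and be uniform within each class. Fix $0<\alpha<1$. Let $D(X^n)$ be the smallest set of the form $\{\theta:\Pi(\theta|X^n)\geq\xi\}$ that has posterior mass at least $1-\alpha/n$.

\begin{theorem}
\label{thm:size}
Let $\delta>0$.
\begin{itemize}
\item[(1.)] For every $n$ and every $\theta\in\Theta_n$, $P_\theta(\theta\in D(X^n))\geq1-\alpha$.
\item[(2.)] As $n\to\infty$,
\[
  \max_{\theta\in\Theta_n}P_\theta\bigl(|D(X^n)|>e^{n(H(\mu_\theta)+\delta)}\bigr)\to0 .
\]
\item[(3.)] Let $\mu_n\to\mu$. All sets $C_n(X^n)\subset\Theta_n$, possibly depending on $\mu_n$, satisfy,
\[
  Q_n\bigl(\theta\in C_n(X^n),\ |C_n(X^n)|\leq e^{n(H(\mu)-\delta)}\bigr)\to0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
The set $D(X^n)$ is equivariant under vertex permutations, so $P_\theta(\theta\notin D(X^n))$ is constant on size classes. By Bayes's rule its prior average is at most $\alpha/n$. Each class has prior mass at least $1/n$, which proves (1.).

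For (2.), put,
\[
  \Gamma(X^n)=\bigl\{\theta:\Pi(\theta|X^n)\geq e^{-n(H(\hat\mu)+4\delta)}\bigr\}.
\]
We claim that,
\begin{equation}
\label{eq:claim}
  \max_{\theta\in\Theta_n}P_\theta\bigl(\theta\notin\Gamma(X^n)\bigr)=o(n^{-2}).
\end{equation}
By compactness and symmetry, it suffices to bound the probability under $Q_n$ for sequences $\mu_n\to\mu$. Let $P^\Pi$ be the prior predictive law of the graph.

Suppose first that $\mu<1$. All label vectors with mean $\mu_n$ have the same $\tQ_n$-probability, so $\Pi(\theta)\geq\tQ_n(\sigma)/n$ for such vectors. Consequently,
\[
  \Pi(\theta|X^n)\geq\frac1n\,e^{-I_n}\,\frac{\tQ_n(X^n)}{P^\Pi(X^n)} .
\]
By Markov's inequality, the last ratio is below $e^{-\delta n}$ with $\tQ_n$-probability at most $e^{-\delta n}$. Combine this with (\ref{eq:domination}), (\ref{eq:muhat}), proposition~\ref{prop:aep} and the continuity of $H$. It follows that $Q_n(\theta\notin\Gamma(X^n))$ is exponentially small. If $\mu=1$, then $\Pi(\theta)=e^{-o(n)}$, and Markov's inequality for $P^\Pi(X^n)/P_\theta(X^n)$ under $P_\theta$ gives the same conclusion. This proves (\ref{eq:claim}).

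The expectation $P_\theta\Pi(\Gamma(X^n)^c|X^n)$ is constant on size classes. By Bayes's rule and (\ref{eq:claim}), its prior average is $o(n^{-2})$, so it is $o(n^{-1})$ uniformly in $\theta$. With high probability, therefore, $\Gamma(X^n)$ has posterior mass at least $1-\alpha/n$. In that case $D(X^n)\subset\Gamma(X^n)$, and so $|D(X^n)|\leq e^{n(H(\hat\mu)+4\delta)}$. Since $\delta$ is arbitrary, (2.) follows from (\ref{eq:muhat}).

Assertion (3.) is trivial if $\mu=1$. If $\mu<1$, intersect the event in (3.) with $\{I_n\geq n(H(\mu)-\delta/2)\}$. Given $X^n$, the intersection contains at most $2e^{n(H(\mu)-\delta)}$ label vectors, each of conditional probability at most $e^{-n(H(\mu)-\delta/2)}$. So its $\tQ_n$-probability is at most $2e^{-\delta n/2}$. Now apply (\ref{eq:domination}) and proposition~\ref{prop:aep}.
\end{proof}

\subsection{The least favourable community sizes}

Theorem~\ref{thm:size} shows that knowing the sizes does not change the exponent. It leaves open whether some unequal proportion requires larger confidence sets than the bi-section does. The operator bound of proposition~\ref{prop:stable} rules this out.

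\begin{theorem}
\label{thm:leastfav}
For all $c,d>0$ with $c\neq d$ and all $\mu\in[0,1]$,
\[
  H(\mu)\leq\sqrt{1-\mu^2}\;H(0).
\]
\end{theorem}
\begin{proof}
For $f=\sum f_\ell G_\ell$ and $g=\sum g_\ell G_\ell$ with real coefficients, define the symmetric bilinear form,
\[
  [f,g]=\int f\cdot(a\lambda^Ng)\,dw=a\sum_{\ell\geq2}\frac{(-\lambda)^\ell}{\ell(\ell-1)}f_\ell\,g_\ell .
\]
If $\nu$ has mean $\mu$, then $E_\nu=F_{\tau_\mu}-F_\nu$ has real coefficients. Abbreviate $T=T_{\mu,\eps}$ and define the continuous functional,
\[
  B_{\mu,\eps}(\nu)=(1-\eps)\int h\,d(T_\mu\nu)-\tfrac12[E_\nu,E_\nu]
  =\int E_{T\nu}\,dw-\tfrac12[E_\nu,E_\nu].
\]
This is a form of the Bethe entropy of statistical physics; the second equality is lemma~\ref{lem:basis}. Let $\nu'$ also have mean $\mu$, and put $\Delta=E_{\nu'}-E_\nu$ and $z=a\lambda^N\Delta$. By (\ref{eq:recursion}), $E_{T\nu'}=E_{T\nu}e^z$, so that,
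\begin{equation}
\label{eq:increment}
  B_{\mu,\eps}(\nu')-B_{\mu,\eps}(\nu)
  =\int E_{T\nu}(e^z-1-z)\,dw+[E_{T\nu}-E_\nu,\Delta]-\tfrac12[\Delta,\Delta].
\end{equation}

\emph{Step 1: the value at the fixed point.} Take $\nu=\nu_{\mu,\eps}$ and $\nu'=\nu_{\mu,\eps'}$ with $\eps<\eps'$. The middle term of (\ref{eq:increment}) vanishes. The first term has modulus at most $\frac12\|z\|^2$, because $|E_{T\nu}e^{\xi z}|\leq1$ for $0\leq\xi\leq1$. The functions $\binom\ell2x^2\pm x^\ell$ are convex and $\nu\preceq\nu'$, so,
\[
  |m_\ell(\nu')-m_\ell(\nu)|\leq\binom\ell2\bigl(m_2(\nu')-m_2(\nu)\bigr).
\]
Since $|\lambda|<1$, it follows that,
\[
  B_{\mu,\eps'}(\nu')-B_{\mu,\eps}(\nu)
  =-(\eps'-\eps)\Psi(\mu,\eps')+O\bigl((m_2(\nu')-m_2(\nu))^2\bigr).
\]
The map $\eps\mapsto m_2(\nu_{\mu,\eps})$ is continuous and monotone. So the sum of the error terms over a partition tends to zero with the mesh. As $B_{\mu,1}(\tau_\mu)=0$, we obtain,
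\begin{equation}
\label{eq:bethe}
  B_{\mu,\eps}(\nu_{\mu,\eps})=\int_\eps^1\Psi(\mu,\xi)\,d\xi,
  \qquad\text{and in particular,}\quad H(\mu)=B_{\mu,0}(\nu_\mu).
\end{equation}

\emph{Step 2: symmetric laws.} Let $\mu=0$ and $\eps>0$, let $\nu$ be symmetric, and take $\nu'=T\nu$ in (\ref{eq:increment}). All functions are then real, $E_{T\nu}\geq0$, and only even $\ell$ occur. So the right-hand side is at least $\frac12[\Delta,\Delta]\geq0$. Thus $B_{0,\eps}$ increases along the iterates of $T$, which converge to $\nu_{0,\eps}$ by theorem~\ref{thm:unique}. Because $\Psi(0,\cdot)$ is decreasing,
\begin{equation}
\label{eq:symmetric}
  B_{0,\eps}(\nu)\leq\int_\eps^1\Psi(0,\xi)\,d\xi\leq(1-\eps)H(0).
\end{equation}

\emph{Step 3: removal of the phase.} Let $\mu>0$, $\nu=\nu_\mu$ and $1-\eps=\sqrt{1-\mu^2}$. Write $E=E_\nu=|E|e^{\ii\phi}$. By (\ref{eq:recursion}), $|E|=(1-\eps)e^{-v_\nu}$. Let $\bar\nu$ be the average of $\nu$ and its reflection. Then $E_{\bar\nu}=\re E$ and $u_{\bar\nu}=v_\nu$, so the transform of $T_{0,\eps}\bar\nu$ is $|E|$. The functions $\re E$ and $\ii\im E$ are the parts of $E$ with even and odd $\ell$. Therefore,
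\[
\begin{split}
  B_{0,\eps}(\bar\nu)-B_{\mu,0}(\nu)
  &=\int\bigl(|E|-\re E\bigr)dw+\tfrac12[\ii\im E,\ii\im E]\\
  &\geq\int|E|(1-\cos\phi)\,dw-\tfrac12\|K^{1/2}\im E\|^2 .
\end{split}
\]
Since $|E|\leq e^{-v_\nu}$, proposition~\ref{prop:stable}(2.) shows that the operator $K^{1/2}|E|^{1/2}$ has norm at most one. Apply it to $|E|^{1/2}\sin\phi$, to find,
\[
  \|K^{1/2}\im E\|^2\leq\int|E|\sin^2\phi\,dw\leq2\int|E|(1-\cos\phi)\,dw .
\]
Hence $H(\mu)=B_{\mu,0}(\nu)\leq B_{0,\eps}(\bar\nu)$, and (\ref{eq:symmetric}) completes the proof.
\end{proof}

\begin{example}
\label{ex:belowKS}
If $\kappa\leq1$, then $\nu_0=\delta_0$ and (\ref{eq:bethe}) gives $H(0)=\log2-\frac a2(\log2-h(\lambda))$. No estimator beats a random guess in the minimax sense. Nevertheless, whatever the sizes, the confidence set $D(X^n)$ excludes all but an exponentially small fraction of $\Theta_n$ with high probability.
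\end{example}

\begin{remark}
\label{rem:balls}
By theorem~\ref{thm:lower}, a Hamming ball that covers $\theta$ needs a radius of at least $(R(\mu)-o(1))n$. It then contains at least $e^{nh(1-2R(\mu))-o(n)}$ assignments. Jensen's inequality gives,
\[
  H(\mu)\leq\Psi(\mu,0)=\int h(|x|)\,d\nu_\mu\leq h\bigl(1-2R(\mu)\bigr).
\]
For $\mu<1$ the two ends differ. Indeed, if $\nu_\mu\neq\delta_0$, then $|x|$ is not $\nu_\mu$-almost surely constant by (\ref{eq:BP}), and otherwise example~\ref{ex:belowKS} applies. So $D(X^n)$ is exponentially smaller than any confidence ball. It is also exponentially smaller than any credible set enlarged by an attainable error rate.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

For bounded degrees, the results settle what unknown sizes cost to first order. Neither the optimal error rate nor the exponent of the smallest confidence set depends on whether the sizes are known, and the threshold for non-trivial minimax recovery remains (\ref{eq:KS}). The factor four in (\ref{eq:KvW}) is therefore not forced by the model. Theorem~\ref{thm:size}(3.) also limits early stopping of a posterior sampler, as proposed in \citep{KvW21}: for $\mu<1$, an unenlarged list of $e^{o(n)}$ sampled assignments has vanishing average coverage over the size class.

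Theorem~\ref{thm:unique} uses the equality of the two within-community probabilities, because this makes the edge operator diagonal in the basis $(G_\ell)$. Some such assumption is needed, in view of the multiple fixed points found in \citep{CLM18}. The side information, by contrast, enters only through $|E_\zeta|\leq1$.

Several questions remain open. We have proved that equal sizes are least favourable for the size of confidence sets, but we have not proved the analogous inequality $R(\mu)\leq R(0)$ for the error rate. The credible level $1-\alpha/n$ is chosen to give coverage at every graph size, and we make no claim that it is the best level or that $D(X^n)$ can be computed efficiently. Finally, $c$ and $d$ have been assumed known and positive throughout.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and conventions}

We write $PZ$ for the expectation of $Z$ under $P$, and $P(X^n)$ for the probability of the observed graph. An event holds with high probability if its probability tends to one as $n\to\infty$, and $o_P(1)$ denotes convergence to zero in probability. The space $\scrM$ carries the weak topology. Logarithms are natural, $\Ent$ is Shannon entropy, and,
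\[
  h(x)=-\tfrac{1+x}2\log\tfrac{1+x}2-\tfrac{1-x}2\log\tfrac{1-x}2 .
\]
We put $\artanh(\pm1)=\pm\infty$. Implicit constants may depend on $c$, $d$, the limit $\mu$ and the truncation parameters $r$ and $M$, but not on $n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The posterior near a vertex}

Let $\mu_n\to\mu<1$. Under $\tQ_n$, the conditional probability of $\sigma$ given $X^n$ is proportional to,
\begin{equation}
\label{eq:ising}
  \exp\Bigl(J_n\sum_{\{i,j\}\in X^n}\sigma_i\sigma_j
  -\frac{b_n}{2n}\Bigl(\sum_i\sigma_i\Bigr)^2+\artanh(\mu_n)\sum_i\sigma_i\Bigr),
\end{equation}
where,
\[
  J_n=\frac12\log\frac{c(1-d/n)}{d(1-c/n)}\to\artanh\lambda,\qquad
  b_n=\frac n2\log\frac{1-d/n}{1-c/n}\to a\lambda .
\]

\begin{lemma}
\label{lem:local}
Fix $r$ and $M$, and suppose that the ball of radius $r$ around $i$ is a tree with at most $M$ vertices. Let $U$ be the set of vertices at distance less than $r$ from $i$, and put $\bar\sigma=n^{-1}\sum_{j\notin U}\sigma_j$. Let $z$ be the $\tQ_n$-conditional mean of $\sigma_i$ given $X^n$, the labels outside $U$, and the labels in some subset of $U\setminus\{i\}$.

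Then $z$ depends only on the ball, the given labels in the ball, and $\bar\sigma$. It is Lipschitz in $\bar\sigma$, uniformly in $n$. As $n\to\infty$ and $\bar\sigma\to\mu$, it converges uniformly to the posterior mean of the root label in the Galton-Watson tree, given the same shape and labels.
\end{lemma}
\begin{proof}
By (\ref{eq:ising}), the law of the labels in $U$, given the others, is proportional to,
\[
  \exp\Bigl(J_n\sum_{\{j,l\}\text{ meets }U}\sigma_j\sigma_l
  +\bigl(\artanh\mu_n-b_n\bar\sigma\bigr)\sum_{j\in U}\sigma_j
  -\frac{b_n}{2n}\Bigl(\sum_{j\in U}\sigma_j\Bigr)^2\Bigr),
\]
where the first sum runs over edges. This gives the stated dependence. The derivative of $z$ in $\bar\sigma$ is $-b_n$ times a covariance that is bounded by $M$.

The last term in the exponent is $O(M^2/n)$. So the limit is the Ising model on the tree with coupling $\artanh\lambda$ and field $\artanh\mu-a\lambda\mu$. Summing out the unknown labels from the leaves to the root gives recursion (\ref{eq:BP}) with $x_0=m_1(\nu)=\mu$, in which a vertex with a given label passes on that label. Convergence is uniform because there are finitely many labelled trees with at most $M$ vertices.
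\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An auxiliary inequality}

\begin{lemma}
\label{lem:scalar}
The function $L(z)=\log(z/(1-e^{-z}))$ satisfies $L'(z)<\frac12$ for $z>0$. For all $z\geq0$, $L(z)\leq z/2$ and $L(z)\leq1-e^{-z}+z/6$.
\end{lemma}
\begin{proof}
We have $L(z)=z/2-\log\bigl(\sinh(z/2)/(z/2)\bigr)$, and the logarithm has a positive derivative for $z>0$. This gives the first two claims.

Put $y=1-e^{-z}$ and note that $1-e^{-5/2}>0.91$. If $z\leq5/2$, concavity gives $y\geq0.36z\geq z/3$, so $L(z)\leq z/2\leq y+z/6$. If $z\geq5/2$, then $y+\log y>0.8>\log6-1$. With $\log z\leq z/6+\log6-1$, we find $L(z)=\log z-\log y\leq z/6+y$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\small

\bibitem[Abbe et al.(2021)]{ACGP21}
E.~Abbe, E.~Cornacchia, Y.~Gu and Y.~Polyanskiy (2021). Stochastic block model entropy and broadcasting on trees with survey. \emph{Conference on Learning Theory}.

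\bibitem[Caltagirone et al.(2018)]{CLM18}
F.~Caltagirone, M.~Lelarge and L.~Miolane (2018). Recovering asymmetric communities in the stochastic block model. \emph{IEEE Trans. Netw. Sci. Eng.} 5. arXiv:1610.03680.

\bibitem[Decelle et al.(2011)]{Decelle11}
A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84.

\bibitem[Dominguez and Mourrat(2024)]{DM24b}
T.~Dominguez and J.-C.~Mourrat (2024). Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233.

\bibitem[Frank and Seiringer(2008)]{FS08}
R.~Frank and R.~Seiringer (2008). Non-linear ground state representations and sharp Hardy inequalities. \emph{J. Funct. Anal.} 255.

\bibitem[Freedman(1975)]{Freedman75}
D.~Freedman (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

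\bibitem[Gu and Polyanskiy(2023)]{GP23}
Y.~Gu and Y.~Polyanskiy (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. \emph{Conference on Learning Theory}.

\bibitem[van der Hofstad(2024)]{Hofstad24}
R.~van der Hofstad (2024). \emph{Random Graphs and Complex Networks, Volume 2}. Cambridge University Press.

\bibitem[Holland et al.(1983)]{Holland83}
P.~Holland, K.~Laskey and S.~Leinhardt (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.

\bibitem[Hopkins et al.(2026)]{Hopkins26}
S.~Hopkins, Y.~Hua, S.~Mohanty, A.~Rajaraman and D.~Steurer (2026). Optimal robust community detection. arXiv:2611.25157.

\bibitem[Kleijn and van Waaij(2021)]{KvW21}
B.~Kleijn and J.~van Waaij (2021). Confidence sets in a sparse stochastic block model with two communities of unknown sizes. arXiv:2108.07078.

\bibitem[Le Cam(1986)]{LeCam86}
L.~Le Cam (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

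\bibitem[Massouli\'e(2014)]{Massoulie14}
L.~Massouli\'e (2014). Community detection thresholds and the weak Ramanujan property. \emph{Symposium on Theory of Computing}.

\bibitem[Mossel et al.(2015)]{MNS15}
E.~Mossel, J.~Neeman and A.~Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.

\bibitem[Mossel et al.(2016)]{MNS16}
E.~Mossel, J.~Neeman and A.~Sly (2016). Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} 26.

\bibitem[Mossel et al.(2018)]{MNS18}
E.~Mossel, J.~Neeman and A.~Sly (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} 38.

\bibitem[Mossel and Xu(2016)]{MX16}
E.~Mossel and J.~Xu (2016). Density evolution in the degree-correlated stochastic block model. \emph{Conference on Learning Theory}. arXiv:1509.03281.

\bibitem[Richardson and Urbanke(2008)]{RU08}
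T.~Richardson and R.~Urbanke (2008). \emph{Modern Coding Theory}. Cambridge University Press.

\bibitem[Strassen(1965)]{Strassen65}
V.~Strassen (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36.

\bibitem[Yu and Polyanskiy(2024)]{YP24}
Q.~Yu and Y.~Polyanskiy (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. \emph{IEEE Trans. Inform. Theory} 70. arXiv:2211.15242.

\bibitem[Zhang et al.(2016)]{ZMN16}
P.~Zhang, C.~Moore and M.~Newman (2016). Community detection in networks with unequal groups. \emph{Phys. Rev. E} 93. arXiv:1509.00107.

\end{thebibliography}

\end{document}
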